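\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4,times}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{ex}[defi]{Example}

\begin{document}

\title{Minimax estimation of the AR$(1)$ parameter under pairwise and triplewise independent normal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the parameter matrix of a stationary AR$(1)$ equation can be estimated from $T$ observations when the noise terms are standard normal and $k$-wise independent. For $k=2$ and $k=3$, the minimax rate on compact parameter sets with non-empty interior is $\sqrt{\log T}$. It is attained by a convex M-estimator, whereas the Riccati estimator of Voutilainen may be inconsistent. The lower bound holds near every parameter value, for an ergodic noise whose law depends on $T$ but is known to the statistician. For $k\geq4$, the Riccati estimator attains the usual rate $\sqrt T$. In addition, for univariate processes and $k=2$ or $k=3$, we show that one of the two roots of the lag one Riccati equation lies within $O_\p(T^{-1/4})$ of the parameter, and that no list of candidates of fixed length achieves a better rate.
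\end{abstract}

\section{Introduction}

Autoregressive equations are often fitted to data for which independence of the noise is doubtful. With independent normal noise, the parameter of a stationary autoregression is estimated at the rate $\sqrt T$, see e.g. \cite{BD}. The rate persists for uncorrelated noise under mixing and moment conditions, see \cite{RT} and \cite{FZ}. Mixing, however, is a condition on the joint laws of arbitrarily many noise terms.

A method that asks for much less information on the noise was introduced in \cite{VVI17}. It was extended to multivariate processes in \cite{VVITT} for continuous time and by Voutilainen \cite{V} for discrete time. In \cite{V}, a stationary process is written as
\begin{equation}\label{ar}
X_t-\Phi X_{t-1}=Z_t,\qquad t\in\Z,
\end{equation}
where $\Phi$ is symmetric with $0<\Phi<I$, and the covariance matrix $v(t)$ of $Z_1+\dots+Z_t$ is taken to be known for one $t$. The matrix $I-\Phi$ then solves an algebraic Riccati equation built from $v(t)$ and the autocovariances of $X$. In dimension one the equation is quadratic. Its two roots are the subject of \cite[Lemma 2.15]{V}, and the degenerate processes for which the noise autocovariances cannot separate two parameter values are described in \cite{VVI18}. The asymptotic results \cite[Theorems 2.17 and 2.18]{V} are conditional: they transfer consistency and a rate from the autocovariance estimators to the Riccati estimator. This leaves open how much knowledge of the noise is needed for an unconditional rate, and whether another estimator could manage with less.

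We answer these questions for standard normal noise terms any $k$ of which are independent. Already for $k=2$, all bivariate laws of the noise are known, and in particular so is the function $v$. For $k\geq4$, a routine moment calculation shows that the Riccati estimator has the optimal rate $\sqrt T$. Our main result is that for $k=2$ and $k=3$ the minimax rate is $\sqrt{\log T}$. Thus the parameter can be estimated consistently even when the sample autocovariances fail to converge to the true ones, but no estimator has a uniform polynomial rate. The obstruction is the second root. In dimension one, the two roots of the equation for $t=1$ locate the parameter at the rate $T^{1/4}$, which is optimal for lists of any fixed length. The drop to $\sqrt{\log T}$ is the price of having to choose between them.

Limited independence has been studied mostly in connection with limit theorems. The central limit theorem may fail for stationary pairwise independent sequences \cite{J}, and for stationary $k$-wise independent sequences with any given $k$ \cite{BP}. We are not aware of earlier minimax results for autoregressions with such noise. Our lower bounds use the standard reduction to testing \cite{Ts}, and we borrow from Alon, Goldreich and Mansour \cite{AGM} the idea of cancelling low order dependence by mixing in further distributions. Two additional constructions are needed for the sharp rate: a Markov chain whose residuals are almost exactly normal at two parameter values, and a blockwise cancellation whose total weight stays bounded as $T$ grows. Estimation by short lists is familiar from robust statistics, see e.g. \cite{CSV}.

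The paper proceeds as follows. Subsection \ref{sec:point} contains the results on point estimators, and Subsection \ref{sec:roots} those on the two roots. All proofs are collected in Section \ref{sec:proofs}.

\section{Main results}

Processes are $\R^n$-valued and indexed by $\Z$, and stationarity is understood in the strict sense. We write $x^{(i)}$ for the components of a vector, $e_i$ for the coordinate vectors and $\Vert\cdot\Vert$ for the Euclidean and operator norms. Inequalities between symmetric matrices refer to the positive definite order. We fix a compact set $\cK$ of symmetric matrices $0<\Phi<I$ that has non-empty interior among the symmetric matrices.

\begin{defi}
For $k\geq2$, the class $\cN_k$ consists of the stationary processes $Z$ such that $Z_{t_1},\dots,Z_{t_k}$ are independent $N(0,I)$ vectors whenever $t_1,\dots,t_k$ are distinct.
\end{defi}

The classes decrease in $k$, and their members need not be jointly Gaussian. For $Z\in\cN_2$, the stationary solution of \eqref{ar} is $X_t=\sum_{j\geq0}\Phi^jZ_{t-j}$. We observe $X_0,\dots,X_T$. We say that $\xi_T=O_\p(r_T)$ \emph{uniformly over $\cN_k$} if
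\[
\lim_{K\to\infty}\ \limsup_{T\to\infty}\ \sup_{\Phi\in\cK,\,Z\in\cN_k}\p(|\xi_T|>Kr_T)=0.
\]
A function $l(T)$ is the \emph{minimax rate} over $\cN_k$ if some estimator has error $O_\p(1/l(T))$ uniformly over $\cN_k$, and for no estimator does $l(T)$ times the error tend to zero in probability uniformly over $\cK$ and $\cN_k$.

Let $\gamma(s)=\e X_sX_0^\top$ and $\Theta=I-\Phi$. By \cite[Theorem 2.10]{V}, for every centred square integrable stationary noise and every $t\geq1$,
\begin{equation}\label{care}
B_t^\top\Theta+\Theta B_t-\Theta C_t\Theta+D_t=0,
\end{equation}
where
\begin{gather*}
B_t=\sum_{i=1}^t\big(\gamma(i-1)-\gamma(i)^\top\big),\qquad C_t=\sum_{i,j=1}^t\gamma(i-j),\\
D_t=v(t)-2\gamma(0)+\gamma(t)+\gamma(t)^\top.
\end{gather*}
We estimate the coefficients by using
\[
\hat\gamma_T(s)=\frac1T\sum_{u=s}^TX_uX_{u-s}^\top,\qquad \hat\gamma_T(-s)=\hat\gamma_T(s)^\top,\qquad s\geq0.
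\]
The \emph{Riccati estimator} $\hat\Theta_T$ of \cite{V} is the unique positive semidefinite solution of the estimated equation when the estimates of $C_t$ and $D_t$ are positive definite, and zero otherwise.

For $Z\in\cN_2$ we have $v(t)=tI$, $\gamma(s)=\Phi^{|s|}(I-\Phi^2)^{-1}$ and $C_t>0$. An eigenvalue $\phi$ of $\Phi$ gives the eigenvalue $t-2(1+\phi+\dots+\phi^{t-1})/(1+\phi)$ of $D_t$. Hence the requirement $C_t,D_t>0$ of \cite{V} holds exactly when $t\geq3$.

\subsection{Point estimators}\label{sec:point}

We begin with the simple case of fourwise independence.

\begin{lemma}\label{lem:four}
Let $t\geq3$. Then $\Vert\hat\Theta_T-\Theta\Vert=O_\p(T^{-1/2})$ uniformly over $\cN_4$.
\end{lemma}

The lemma does not extend to $\cN_3$.

\begin{ex}\label{ex:sign}
Split $\Z$ into consecutive pairs, choosing one of the two splittings at random, and let $\sigma$ be an independent fair sign. Given these choices, let the pairs of values of $Z^{(1)}$ be independent with density $1+\sigma\sgn(z_1z_2)$ with respect to the standard normal law. Let the other components be independent standard normal. Three distinct times contain at most one pair, so averaging over $\sigma$ shows that $Z\in\cN_3$.

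Given $\sigma$, the noise is ergodic and $Z_1+\dots+Z_t$ has covariance matrix $tI+2(t-1)\sigma e_1e_1^\top/\pi$. The estimated coefficients therefore converge almost surely. By \eqref{care} for the conditional law, the left-hand side of the estimated equation at the true $\Theta$ tends to $-2(t-1)\sigma e_1e_1^\top/\pi$. Consequently, $\liminf_T\Vert\hat\Theta_T-\Theta\Vert>0$ almost surely for every $\Phi$ and every $t\geq3$.
\end{ex}

Nevertheless, pairwise independence suffices for consistent estimation. An exceptionally large noise term is usually followed by an ordinary one, and an incorrect parameter destroys this property of the residuals.

\begin{defi}\label{def:est}
Set $\lambda=\sqrt{(\log T)/2}$ and $Z_t(\Psi)=X_t-\Psi X_{t-1}$. The estimator $\tilde\Phi_T$ is a measurable minimizer of the convex function
\[
F_T(\Psi)=\frac1{T-1}\sum_{t=2}^T\sum_{i=1}^n\exp\Big(\lambda Z_{t-1}^{(i)}(\Psi)-\frac{\lambda^2}2+\frac14\Vert Z_t(\Psi)\Vert^2\Big)
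\]
over the symmetric matrices $0\leq\Psi\leq I$.
\end{defi}

\begin{theorem}\label{thm:upper}
We have $\Vert\tilde\Phi_T-\Phi\Vert=O_\p(1/\sqrt{\log T})$ uniformly over $\cN_2$.
\end{theorem}

The next theorem is our main result. In it, the noise is chosen before the estimator, so the estimator may use the whole law of the noise.

\begin{theorem}\label{thm:lower}
Let $\Phi_0$ be symmetric with $0<\Phi_0<I$. There exist $c,c'>0$ with the following property. For every sufficiently large $T$, there are an ergodic $Z\in\cN_3$ and symmetric matrices $0<\Phi_\pm<I$ with $\Vert\Phi_\pm-\Phi_0\Vert=c/\sqrt{\log T}$ such that every estimator $\hat\Phi$ satisfies
\[
\max_\pm\ \p_{\Phi_\pm}\Big(\Vert\hat\Phi-\Phi_\pm\Vert\geq\frac c{\sqrt{\log T}}\Big)\geq c'.
\]
\end{theorem}

Every $\cN_k$ contains the independent normal noise, for which the rate $\sqrt T$ is classically known to be optimal. We thus obtain the rate for every $k$.

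\begin{kor}
The minimax rate over $\cN_k$ is $\sqrt{\log T}$ for $k=2,3$ and $\sqrt T$ for $k\geq4$.
\end{kor}

\begin{rem}
The noise in Theorem \ref{thm:lower} depends on $T$, as is usual for minimax bounds. For each fixed ergodic noise in $\cN_2$ and $t\geq3$, the Riccati estimator is consistent by \cite[Theorem 2.17]{V}.
\end{rem}

\subsection{The two roots}\label{sec:roots}

Let $n=1$ and write $\phi$ for the parameter. For $t=1$, the estimated version of \eqref{care} in the variable $x=1-\Theta$ is
\begin{equation}\label{quad}
\hat\gamma_T(0)(1+x^2)-2\hat\gamma_T(1)x-1=0.
\end{equation}
This lag is excluded from the estimation theory of \cite{V}, since $D_1<0$. Yet it gives a rate optimal procedure as soon as two answers are allowed.

\begin{theorem}\label{thm:roots}
Let $n=1$.
\begin{itemize}
\item[(1)] Let $\hat\phi_1,\hat\phi_2$ be the real parts of the roots of \eqref{quad}. Then $\min_i|\hat\phi_i-\phi|=O_\p(T^{-1/4})$ uniformly over $\cN_2$.
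\item[(2)] Let $\theta\in(0,1)$ and $m\geq1$. There exist $c,c'>0$ with the following property. For every sufficiently large $T$, there is an ergodic $Z\in\cN_3$ such that any $m$ estimators $\hat\psi_1,\dots,\hat\psi_m$ satisfy
\[
\max_{0\leq j\leq m}\p_{\phi_j}\Big(\min_i|\hat\psi_i-\phi_j|\geq cT^{-1/4}\Big)\geq c',\qquad \phi_j=\theta+2jcT^{-1/4}.
\]
\end{itemize}
\end{theorem}

The last example shows that pairwise independence cannot be weakened to uncorrelatedness in Theorem \ref{thm:upper}. It also contains the starting point of the lower bounds.

\begin{ex}\label{ex:white}
Let $Y$ be the stationary Gaussian AR$(1)$ process with coefficient $\theta\in(0,1)$ and innovation variance $(1+\delta^2/(1-\theta^2))^{-1}$. Both residual sequences $Y_t-(\theta\pm\delta)Y_{t-1}$ have standard normal marginals, so $\theta\pm\delta$ are the limiting roots of \eqref{quad} for the data $Y$. For small $\delta>0$, their spectral densities $s_\pm$, normalized to have average one, are less than $2$. The equal mixture of the four centred Gaussian sequences with spectral densities $s_\pm$ and $2-s_\pm$ is an uncorrelated noise with standard normal marginals. Under either parameter $\theta\pm\delta$, it produces a copy of $Y$ with probability $1/4$. Hence no estimator is consistent at both values.
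\end{ex}

\section{Proofs}\label{sec:proofs}

Throughout, $T$ is sufficiently large. The letter $C$ without a subscript denotes constants that do not depend on $T$ and may change between occurrences.

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:four}]
The series defining $X$ converges in $L^4$, so the moments of $X$ up to order four are the same as under independent normal noise. Hence $\e\Vert\hat\gamma_T(s)-\gamma(s)\Vert^2\leq C/T$ for $0\leq s\leq t$, uniformly over $\cK$ and $\cN_4$.

Put $A=B_t-C_t\Theta$. By \eqref{care}, $A^\top\Theta+\Theta A=-D_t-\Theta C_t\Theta<0$, so the eigenvalues of $A$ have negative real parts. The derivative $E\mapsto A^\top E+EA$ of \eqref{care} with respect to $\Theta$ is therefore invertible on the symmetric matrices. By the implicit function theorem, the positive definite solution is a locally Lipschitz function of the coefficients. Compactness of $\cK$ gives the uniformity.
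\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\rho=\max_{\cK}\Vert\Phi\Vert<1$, and set
\[
w_{t,i}=\exp(\lambda Z_{t-1}^{(i)}-\lambda^2/2),\qquad \zeta_{t,i}=\Vert Z_t\Vert+\Vert Z_{t-1}-\lambda e_i\Vert+\Vert X_{t-2}\Vert.
\]
By pairwise independence, $\bar w_i=(T-1)^{-1}\sum_{t=2}^Tw_{t,i}$ has mean one and variance at most $e^{\lambda^2}/(T-1)=\sqrt T/(T-1)$. For the same reason, $\e F_T(\Phi)=n2^{n/2}$ and $\e\, w_{t,i}\Vert Z_s\Vert\leq\sqrt n$ for $s\neq t-1$. Under the weight $w_{t,i}$, the vector $Z_{t-1}-\lambda e_i$ is standard normal. Since $\Vert X_{t-2}\Vert\leq\sum_{j\geq0}\rho^j\Vert Z_{t-2-j}\Vert$, we obtain
\[
\e\, w_{t,i}\zeta_{t,i}\leq\sqrt n\,\big(2+(1-\rho)^{-1}\big).
\]
Given $\epsilon>0$, there is thus a constant $K=K(\epsilon,n,\rho)$ such that, with probability at least $1-\epsilon$,
\begin{equation}\label{event}
F_T(\Phi)\leq K,\qquad \bar w_i\geq\frac12,\qquad \frac{\sum_tw_{t,i}\zeta_{t,i}}{\sum_tw_{t,i}}\leq K\qquad\text{for all }i.
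\end{equation}

Let $E=\Phi-\tilde\Phi_T$ and $x=\lambda\Vert E\Vert$. Note that $\Vert E\Vert\leq1$, and choose $i$ with $\Vert Ee_i\Vert\geq\Vert E\Vert/\sqrt n$. We have $Z_t(\tilde\Phi_T)=Z_t+EX_{t-1}$ and $X_{t-1}=\lambda e_i+(Z_{t-1}-\lambda e_i)+\Phi X_{t-2}$. Therefore
\[
\lambda Z^{(i)}_{t-1}(\tilde\Phi_T)\geq\lambda Z^{(i)}_{t-1}-x\zeta_{t,i},\qquad \Vert Z_t(\tilde\Phi_T)\Vert\geq\big(x/\sqrt n-\zeta_{t,i}\big)_+.
\]
The function $\zeta\mapsto\exp(-x\zeta+\frac14(x/\sqrt n-\zeta)_+^2)$ is convex and non-increasing. On the event \eqref{event}, Jensen's inequality with the weights $w_{t,i}$ gives
\[
K\geq F_T(\Phi)\geq F_T(\tilde\Phi_T)\geq\frac12\exp\Big(-Kx+\frac14\big(x/\sqrt n-K\big)_+^2\Big).
\]
This bounds $x$ in terms of $K$ and $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roots} (1)]
The value of the polynomial in \eqref{quad} at $\phi$ is
\[
\frac1T\sum_{u=1}^T(Z_u^2-1)+\frac{X_0^2+\phi^2X_T^2}T,
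\]
which is $O_\p(T^{-1/2})$ uniformly, by pairwise independence. It also equals $\hat\gamma_T(0)(\phi-x_1)(\phi-x_2)$, where $x_1,x_2$ are the roots. Moreover, $\hat\gamma_T(0)\geq(4T)^{-1}\sum_{u=1}^TZ_u^2$, which tends to $1/4$ in probability uniformly. Hence $\min_i|\phi-x_i|=O_\p(T^{-1/4})$, and taking real parts does not increase the distances.
\end{proof}

\subsection{Construction of triplewise independent noise}

Let $f$ be the standard normal density. We fix $\rho\in(0,1)$ and put
\[
R=4\sqrt{\log T},\qquad R'=\frac R{1-\rho},\qquad \eta=T^{-2},\qquad \tau=\int_{|z|>R}f(z)\,dz.
\]
We use repeatedly the bound $\int_{|z|>x}f\leq e^{-x^2/2}$. In particular, $\tau\leq T^{-8}$ and $\int_{|z|>R-1}f\leq T^{-7}$.

The next definition describes Markov chains that a triplewise independent noise can imitate. The chain and the number $\phi$ may depend on $T$, but the constants $C$ and $\beta\in(0,1)$ may not.

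\begin{defi}\label{def:template}
Let $0<\phi\leq\rho$, and let $Y$ be a stationary real Markov chain with transition operator $P$ and marginal law $\pi$. Suppose that $U_t=Y_t-\phi Y_{t-1}$ has a conditional density $\kappa(z\,|\,x)$ given $Y_{t-1}=x$. We call $Y$ a template for $\phi$ if the following conditions hold.
\begin{itemize}
\item[(T1)] $\e Y_0^2\leq C$, and $|P^jg(x)-\pi g|\leq C\beta^j(1+|x|)$ for all $j\geq0$ and all measurable $g$ with $|g(y)|\leq1+|y|$.
\item[(T2)] $\int|\kappa(z+s\,|\,x+s')-\kappa(z\,|\,x)|\,dz\leq CR(|s|+|s'|)$ for all $x,s,s'$.
\item[(T3)] $\p(|Y_0|>R')\leq\eta$, and $\int_{|z|>R}\kappa(z\,|\,x)\,dz\leq\eta$ for $|x|\leq R'$.
\item[(T4)] $\big|\int_{|x|\leq R'}\kappa(z\,|\,x)\,\pi(dx)-f(z)\big|\leq\eta f(z)/4$ for $|z|\leq R$.
\item[(T5)] For $|x|\leq R'$, the ratio $\kappa(z\,|\,x)/f(z)$ is at most $C$ if $|z|\leq R$, and at most $1+C|x|/R+CR^{-1/2}$ if $|z|\leq R^{1/4}$.
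\end{itemize}
\end{defi}

\begin{lemma}\label{lem:complete}
Fix $m\geq1$, and let $Y^0,\dots,Y^m$ be templates for $\phi_0,\dots,\phi_m$, respectively. There is a constant $c_0>0$ and, for every sufficiently large $T$, an ergodic univariate $Z\in\cN_3$ such that
\[
\p_{\phi_j}\big((X_0,\dots,X_T)\in A\big)\geq c_0\,\p\big((Y^j_0,\dots,Y^j_T)\in A\big)-CR/T
\]
for every $j$ and every Borel set $A$.
\end{lemma}

\begin{proof}
Let $\mu$ be the standard normal law conditioned on $[-R,R]$. In Steps 1--3 we treat one template, and densities of noise vectors are taken with respect to products of $\mu$.

We use the Hoeffding decomposition \cite{H}. For an integrable function $F$ of finitely many coordinates, let $F_S$ be its marginal on the coordinates in $S$. Its \emph{component} on $S$ is
\[
F^S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F_{S'}.
\]
The component integrates to zero in each of its variables, and $F_S=\sum_{S'\subset S}F^{S'}$. Components are linear in $F$. A process with marginal $\mu$ is triplewise independent exactly when the components of its densities on two-point and three-point sets vanish. The component on $S$ vanishes whenever one coordinate in $S$ has law $\mu$ and is independent of the others.

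\medskip
\emph{Step 1: exact marginals.} Mark each time independently with probability $\eta$. Call $t$ \emph{regular} if it is unmarked, $|Y_{t-1}|\leq R'$ and $|U_t|\leq R$. By (T4), the measure $\p(U_t\in\cdot\,,\ t\text{ regular})$ has a density between $1-2\eta$ and $1-\eta/2$. Thus $t$ is irregular with probability at most $2\eta$. Furthermore, the difference between $\mu$ and this measure, normalized to mass one, has a density $r\leq4$. Let $\tilde U_t=U_t$ at regular times, and let $\tilde U_t$ be an independent draw from $r\,d\mu$ otherwise. Then $\tilde U$ is stationary with marginal $\mu$.

For $|z|\leq R$, define the positive operator
\begin{align*}
P_zg(x)={}&(1-\eta)(1-\tau)\one_{\{|x|\leq R'\}}\frac{\kappa(z\,|\,x)}{f(z)}\,g(\phi x+z)\\
&+r(z)\,\e\big[g(Y_1)\one_{\{1\text{ irregular}\}}\,\big|\,Y_0=x\big].
\end{align*}
The density of $\tilde U$ on $S=\{t_1<\dots<t_j\}$ is
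\begin{equation}\label{product}
p_S(z_1,\dots,z_j)=\pi P_{z_1}P^{t_2-t_1-1}P_{z_2}\cdots P^{t_j-t_{j-1}-1}P_{z_j}1.
\end{equation}
Here $\pi P_z1=1$, and $P_z1\leq C$ by (T5). In the norm $\sup_x|g(x)|/(1+|x|)$, conditions (T1) and (T5) show that the operators $P_z$, $P^j$ and $P^j-\pi$ have norms at most $CR$, $C$ and $C\beta^j$, respectively. For $|S|\leq3$, replacing a factor $P^j$ in \eqref{product} by $\pi$ therefore changes the value by at most $CR^3\beta^j$, and it splits the density into a product.

Let $h_S$ denote the component of $\tilde U$ on $S$. Then $h_{\{s,t\}}=p_{\{s,t\}}-1$, and for $s<t<u$,
\[
h_{\{s,t,u\}}=(p_{\{s,t,u\}}-p_{\{s,t\}})-h_{\{s,u\}}-h_{\{t,u\}}.
\]
There is a symmetric identity that separates $s$ from $\{t,u\}$. Splitting at the larger gap, we get
\begin{equation}\label{decay}
\Vert h_S\Vert_\infty\leq C\min\big(1,R^3\beta^{(\diam S)/2}\big),\qquad |S|\in\{2,3\}.
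\end{equation}

\medskip
\emph{Step 2: a block with opposite components.} Let $L=\lfloor R^{1/2}\rfloor$ and $J=\{1,\dots,L\}$. Let $\mathcal E$ be the event that all $t\in J$ are regular and that $|\tilde U_t|>R^{1/4}$ for at most three of them. Write $p_J=p'+p''$ for the contributions of $\mathcal E$ and of its complement.

Suppose that $|y_0|\leq R'$, $|z_t|\leq R$ and $y_t=\phi y_{t-1}+z_t$. Then $|y_t|\leq R'$ for all $t$, since $\rho R'+R=R'$. If at most three of the $|z_t|$ exceed $R^{1/4}$, then also
\[
\sum_{t\in J}|y_{t-1}|\leq\frac{R'+3R+LR^{1/4}}{1-\rho}\leq CR.
\]
For such $z$, condition (T5) gives
\[
p'(z)\leq\sup_{|y_0|\leq R'}\prod_{t\in J}\frac{\kappa(z_t\,|\,y_{t-1})}{f(z_t)}\leq C^3\exp\big(C+CLR^{-1/2}\big).
\]
For other $z$ we have $p'(z)=0$. Hence $p'\leq C$.

Next, let $S\subset J$ with $|S|\leq3$. Considering the first irregular time shows that the complement of $\mathcal E$ is covered by the events
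\begin{gather*}
\{|Y_0|>R'\},\qquad \{|Y_{t-1}|\leq R',\ t\text{ irregular}\}\quad(t\in J),\\
\{|\tilde U_t|>R^{1/4}\}\quad(t\in J\setminus S).
\end{gather*}
The density of $(\tilde U_t)_{t\in S}$ restricted to one of these events is a product as in \eqref{product}, started at time zero, with either the initial law or one transition restricted. By (T3) and $r\leq4$, the restricted factor has mass at most $8\eta$ for events of the first two kinds. For the third kind, its mass is at most $Ce^{-\sqrt R/2}$, since $P_z1\leq C$. The other factors have mass one, except for at most three of mass at most $C$. Consequently,
\[
\Vert p''_S\Vert_\infty\leq CL\big(\eta+e^{-\sqrt R/2}\big).
\]
Since $L^4(\eta+e^{-\sqrt R/2})\to0$, the function
\[
F=p'+\sum_{S\subset J,\ |S|\leq3}(p'')^S
\]
is bounded above by a constant $K\geq1$ independent of $T$. It has the same marginals as $p_J$ on all sets of at most three points, including the empty set. Therefore
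\begin{equation}\label{block}
1+(1-F)/K
\end{equation}
is a probability density. Under it each coordinate has law $\mu$, and the component on each $S\subset J$ with $|S|\in\{2,3\}$ is $-h_S/K$.

\medskip
\emph{Step 3: cancellation.} Tile $\Z$ by translates of $J$ with a uniform random offset, and fill the tiles independently according to \eqref{block}. Denote the resulting stationary law by $Q$. If a set $S$ of two or three points is not contained in one tile, then one of its points is alone in its tile. The component of $Q$ on $S$ is thus
\[
-\Big(1-\frac{\diam S}L\Big)_+\frac{h_S}K.
\]

Now let $|S|\in\{2,3\}$, $\min S=0$ and $h_S\neq0$. Attach independent uniform labels to the integers, and select $t$ if its label is the smallest in $t+(S-S)$. The selected translates $t+S$ are disjoint, and each $t$ is selected with probability $\iota_S=1/|S-S|\geq1/7$. Fill the selected translates independently with the density $1-h_S/\Vert h_S\Vert_\infty$, and all other sites independently with $\mu$. The resulting stationary law $Q_S$ has the component $-\iota_Sh_S/\Vert h_S\Vert_\infty$ on translates of $S$. Its components on all other sets of two or three points vanish.

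Put $w_S=\min(1,\diam S/L)\Vert h_S\Vert_\infty/\iota_S$. Then all two-point and three-point components of
\begin{equation}\label{mixture}
\mathrm{Law}(\tilde U)+KQ+\sum_Sw_SQ_S
\end{equation}
vanish. The sum contains at most $d$ sets of diameter $d$, so \eqref{decay} yields
\[
\sum_Sw_S\leq\frac CL\sum_{d\geq1}d^2\min\big(1,R^3\beta^{d/2}\big)\leq\frac{C(\log R)^3}L\leq C.
\]
After normalization, \eqref{mixture} is a stationary triplewise independent law with marginal $\mu$, in which $\mathrm{Law}(\tilde U)$ has weight at least $1/C$.

\medskip
\emph{Step 4: the noise and the observations.} Take the equal mixture of the $m+1$ laws obtained from the templates. Replace each coordinate independently, with probability $\tau$, by a standard normal variable conditioned on $\{|z|>R\}$. This gives a member of $\cN_3$. Let $Z$ be the concatenation of independent segments of length $T^2$ of this process, with a uniform random offset. Then $Z\in\cN_3$. It is ergodic, being a factor of a tower of constant height over an independent and identically distributed sequence.

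Fix $j$ and drop it from the notation. Let $\mathcal B$ be the event that $[-T,T]$ lies within one segment and that this segment was drawn from the term $\mathrm{Law}(\tilde U)$ of the $j$th template. Then $\p(\mathcal B)\geq c_0$ for a constant $c_0>0$. We work conditionally on $\mathcal B$. By stationarity, we may construct this segment from $Y$ at the same time indices, and all other segments independently of $Y$. Then $\e Z_t^2=1$ for all $t$, and $\p(Z_t\neq U_t)\leq3\eta$ for $|t|\leq T$. By the Cauchy--Schwarz inequality, the variable
\[
\Delta=X_{-1}-Y_{-1}=\sum_{i\geq0}\phi^i(Z_{-1-i}-U_{-1-i})
\]
satisfies $\e|\Delta|\leq C(\sqrt\eta+\rho^T)\leq C/T$. Outside an event of probability at most $3\eta(T+1)$,
\begin{equation}\label{shift}
X_t=Y_t+\phi^{t+1}\Delta,\qquad 0\leq t\leq T.
\end{equation}
The variable $\Delta$ is a function of $(Y_t)_{t<0}$ and of variables independent of $Y$. Given $(Y_{-1},\Delta)$, the sequence $(Y_t)_{t\geq0}$ is therefore the Markov chain started from $Y_{-1}$. The right-hand side of \eqref{shift} is then also a Markov chain. By (T2), the transition laws of the two chains at step $t$ differ by at most $CR\rho^t|\Delta|$ in total variation, uniformly in the state. Summing over $t$ and taking expectations, we find that the law of $(X_0,\dots,X_T)$ given $\mathcal B$ is within $CR/T$ of the law of $(Y_0,\dots,Y_T)$ in total variation. The claim follows.
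\end{proof}

\subsection{Lower bounds}

We verify (T1) by the following case of Harris' theorem \cite[Theorems 1.2 and 1.3]{HM}. Suppose that a Markov kernel on $\R$ satisfies $\int|y|P(x,dy)\leq\theta|x|+2$ with $\theta\in(0,1)$, and that $P(x,dy)\geq\epsilon\one_{[-1,1]}(y)\,dy$ for $|x|\leq5/(1-\theta)$, where $\epsilon>0$. Then it has a unique invariant law, and the geometric bound in (T1) holds with $C$ and $\beta$ depending only on $\theta$ and $\epsilon$.

From now on, $\theta\in(0,1)$ is fixed and $\rho=(1+\theta)/2$. For the chain of Example \ref{ex:white}, the ratio in (T5) behaves like $e^{\mp\delta xz}$, which restricts $\delta$ to the order $R^{-2}$. To reach $R^{-1}$, we reduce the innovation variance after large values. The resulting error in the marginal law is then corrected after moderate values, by an approximate deconvolution.

\begin{lemma}\label{lem:twin}
There is $c_1>0$ such that, with $\delta=c_1/R$, one and the same Markov chain is a template for both $\theta-\delta$ and $\theta+\delta$.
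\end{lemma}

\begin{proof}
Put $V=2/(1-\theta^2)$, $M=2\sqrt V$ and $b=(M+1)\delta$. Choose $c_1$ so small that
\[
\delta R'\leq\frac14\qquad\text{and}\qquad 2e^3bR\leq\frac1{20}.
\]
Let $\chi(x)=\min(1,(M+1-|x|)_+)$ and $a(x)=\delta\sgn(x)\min(|x|,R')$. For $|a|\leq1/4$, let $f_a$ be the density of $N(a,1-|a|)$. Completing the square gives
\[
\frac{f_a(z)}{f(z)}=\frac{e^{|a|/2}}{\sqrt{1-|a|}}\exp\Big(-\frac{|a|(z-\sgn a)^2}{2(1-|a|)}\Big),
\]
and hence
\begin{equation}\label{ratio}
1-|a|(1+|z|)^2\leq\frac{f_a(z)}{f(z)}\leq1+2|a|\leq\frac32.
\end{equation}

\medskip
\emph{Step 1: deconvolution.} Let $\mathcal P$ be the set of symmetric laws on $\R$ with second moment at most $V$, and fix $\nu\in\mathcal P$. All estimates in this step are uniform in $\nu$. By Chebyshev's inequality, $\alpha=\int\chi\,d\nu\geq3/4$. Define
\begin{align*}
g&=\frac1\alpha\Big(f-\int(1-\chi(x))f_{a(x)}\,\nu(dx)\Big),\\
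\cA\psi(z)&=\frac1\alpha\int\chi(x)\psi(z-\delta x)\,\nu(dx).
\end{align*}
The operator $\cA$ is convolution with a symmetric law on $[-b,b]$. The function $g$ is even and has integral one. Since $g-f=\alpha^{-1}\int(1-\chi(x))(f-f_{a(x)})\,\nu(dx)$, the bounds \eqref{ratio} and $f_a\geq0$ give
\begin{equation}\label{gbound}
\frac56\leq\frac{g(z)}{f(z)}\leq\min\Big(\frac43,\ 1+C\delta(1+|z|)^2\Big).
\end{equation}
Moreover, $|f_a(s+iy)|\leq f_a(s)e^{y^2}$ for real $s$ and $y$. Thus $g$ is entire and $|g(s+iy)|\leq\frac52f(s)e^{y^2}$.

Let $N=\lceil R^2\rceil$, $1\leq j\leq N$ and $|z|\leq2R$, and put $\ell=\max(|z|,\sqrt j)\leq2R$. Consider a circle of radius $j/\ell$ around a real point within distance $jb$ of $z$. Its points $s+iy$ satisfy $y^2\leq j$ and $f(s)\leq f(z)e^{|z||s-z|}\leq f(z)e^{2j}$. Cauchy's estimate and $j!\leq j^j$ yield
\begin{equation}\label{cauchy}
b^j\sup_{|s-z|\leq jb}|g^{(j)}(s)|\leq\frac52(e^3b\ell)^jf(z)\leq\frac52\,20^{-j}f(z).
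\end{equation}
The left-hand side bounds $|(I-\cA)^jg(z)|$, which is the modulus of an average of $j$-fold differences with steps of length at most $b$. Set
\[
u=\sum_{j=0}^{N-1}(I-\cA)^jg,\qquad\text{so that}\qquad \cA u=g-(I-\cA)^Ng.
\]
Summing \eqref{cauchy} shows that $|u-g|\leq f/6$ on $[-2R,2R]$. Keeping one factor $e^3b\ell$ in each term shows that also $|u-g|\leq C\delta(1+|z|)f$ there. Together with \eqref{gbound}, and with \eqref{cauchy} applied to the terms of $u'$, this gives, for $|z|\leq2R$,
\begin{equation}\label{ubound}
\frac23\leq\frac{u(z)}{f(z)}\leq\min\Big(\frac32,\ 1+C\delta(1+|z|)^2\Big),\qquad |u'(z)|\leq\frac{f(z)}b.
\end{equation}

Let $u_0=u\one_{[-2R,2R]}$. On $[-R,R]$ we have $\cA u_0=\cA u=g+O(20^{-N})f$. Outside this interval, both $\cA u_0$ and $g$ have mass $O(T^{-7})$. Hence $\int u_0=\int\cA u_0=1+O(T^{-7})$. The even probability density $q_\nu=u_0/\int u_0$ therefore satisfies
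\begin{equation}\label{deconv}
|\cA q_\nu(z)-g(z)|\leq CT^{-7}f(z),\qquad |z|\leq R.
\end{equation}
By \eqref{ubound}, it lies between $f/2$ and $2f$ on $[-2R,2R]$, and its total variation as a function is at most $CR$.

\medskip
\emph{Step 2: the chain.} Consider the transition $x\mapsto\theta x+W$, where $W$ has the density
\[
q(w\,|\,x)=\chi(x)q_\nu(w)+(1-\chi(x))f_{a(x)}(w+a(x)).
\]
The second term involves the density of $N(0,1-|a(x)|)$. Thus $q$ is even in $w$ and in $x$, and $q(w\,|\,x)\leq2f(w)$. If $x$ has law $\nu$, then $\theta x+W$ is symmetric with second moment at most $\theta^2V+2=V$. This defines a map of the convex and weakly compact set $\mathcal P$ into itself.

The map is weakly continuous. Indeed, for fixed $T$ and $z$, the value $u(z)$ is a finite sum of integrals of bounded continuous functions against powers of $\nu$, divided by powers of $\alpha$. By dominated convergence, $\nu\mapsto q_\nu$ is continuous into $L^1$. Also, $x\mapsto q(\cdot\,|\,x)$ is Lipschitz into $L^1$, uniformly in $\nu$ and $T$. The Schauder--Tychonoff theorem now provides a fixed point $\pi$. We take $\nu=\pi$, and let $Y$ be the stationary chain with this transition and marginal $\pi$.

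\medskip
\emph{Step 3: verification.} For $\phi=\theta\pm\delta$ we have $\kappa(z\,|\,x)=q(z\pm\delta x\,|\,x)$. In particular,
\begin{equation}\label{kappa}
\kappa(z\,|\,x)=\chi(x)q_\pi(z\pm\delta x)+(1-\chi(x))f_{\mp a(x)}(z),\qquad |x|\leq R'.
\end{equation}
The conditional mean of $|W|$ is at most $2$. For $w$ in any fixed bounded interval, $q(w\,|\,x)$ is bounded away from zero uniformly in $x$ and large $T$. Hence Harris' theorem gives (T1). Condition (T2) follows from the bound on the total variation of $q_\pi$ and from the Lipschitz dependence on $x$.

By symmetry and $q\leq2f$,
\[
\e[e^{sW}\,|\,x]=\e[\cosh(sW)\,|\,x]\leq1+2(e^{s^2/2}-1)\leq e^{s^2}.
\]
Iterating gives $\e e^{sY_0}\leq e^{s^2/(1-\theta^2)}$, and so
\[
\p(|Y_0|>R')\leq2e^{-(1-\theta^2)R'^2/4}\leq2e^{-R^2}=2T^{-16}.
\]
For $|x|\leq R'$ we have $\delta|x|\leq1/4$, whence $\int_{|z|>R}\kappa(z\,|\,x)\,dz\leq2T^{-7}$. This proves (T3).

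Since $\pi$ is symmetric, the integral of \eqref{kappa} over $|x|\leq R'$ is the same for both signs. It equals
\[
\alpha\cA q_\pi(z)+f(z)-\alpha g(z)-\int_{|x|>R'}f_{a(x)}(z)\,\pi(dx).
\]
By \eqref{deconv}, \eqref{ratio} and the tail bound for $Y_0$, this is $(1+O(T^{-7}))f(z)$ for $|z|\leq R$. This proves (T4).

Finally, $f_{\mp a(x)}\leq(1+2\delta|x|)f$ by \eqref{ratio}. On the support of $\chi$ we have $f(z\pm\delta x)\leq e^{b|z|}f(z)$. By \eqref{ubound}, the ratio $q_\pi(z\pm\delta x)/f(z)$ is then at most $C$ for $|z|\leq R$, and at most $1+CR^{-1/2}$ for $|z|\leq R^{1/4}$. Now \eqref{kappa} gives (T5).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
First let $n=1$ and $\theta=\Phi_0$. Apply Lemma \ref{lem:complete} to the parameters $\theta\pm\delta$, using the chain $Y$ of Lemma \ref{lem:twin} for both. For any estimator, the two events $\{|\hat\Phi-(\theta\pm\delta)|\geq\delta\}$ cover the sample space, so one of them has probability at least $1/2$ under the law of $(Y_0,\dots,Y_T)$. Under the corresponding parameter, its probability is at least $c_0/2-CR/T\geq c_0/3$. This is the claim with $c=c_1/4$ and $c'=c_0/3$. By integration, the inequality of Lemma \ref{lem:complete} extends to events involving an independent randomization, so randomized estimators are covered as well.

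For general $n$, let $\omega$ be a unit eigenvector of $\Phi_0$ with eigenvalue $\theta$, and put $\Phi_\pm=\Phi_0\pm\delta\omega\omega^\top$. Use the univariate noise in the direction $\omega$, and an independent sequence of independent standard normal vectors in $\omega^\perp$. The resulting noise is ergodic and belongs to $\cN_3$. The projection of $X$ onto $\omega^\perp$ is independent of $\omega^\top X$ and has the same law under both parameters. It is thus a randomization, and the univariate bound applies to $\omega^\top\hat\Phi\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roots} (2)]
Put $d_j=\phi_j-\theta=2jcT^{-1/4}$. Let $Y^j$ be the stationary Gaussian AR$(1)$ process with coefficient $\theta$ and innovation variance
\[
\sigma_j^2=\big(1+d_j^2/(1-\theta^2)\big)^{-1}.
\]
We check that $Y^j$ is a template for $\phi_j$. Here $\kappa(\cdot\,|\,x)$ is the density of $N(-d_jx,\sigma_j^2)$, and (T1)--(T3) follow as in Step 3 of the proof of Lemma \ref{lem:twin}. The variable $U_1$ is standard normal, so the integral in (T4) equals $f(z)\p(|Y^j_0|\leq R'\,|\,U_1=z)$. For $|z|\leq R$, the conditional law of $Y_0^j$ is normal with mean $O(RT^{-1/4})$ and variance at most $1/(1-\theta^2)$. The conditional probability is therefore at least $1-T^{-8}$, which gives (T4). For $|x|\leq R'$ and $|z|\leq R$ we have $\kappa(z\,|\,x)/f(z)\leq\exp(CR^2T^{-1/4})$, which gives (T5).

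The process $Y^j$ has the law of $\sigma_jY^0$. On the times $0,\dots,T$, its Kullback--Leibler divergence from $Y^0$ is thus
\[
\frac{T+1}2\big(\sigma_j^2-1-\log\sigma_j^2\big)\leq Kc^4,
\]
where $K$ depends only on $m$ and $\theta$. By Pinsker's inequality, we may choose $c$ so that all the corresponding total variation distances are at most $1/(2m+2)$.

The $m+1$ open intervals of radius $cT^{-1/4}$ around the points $\phi_j$ are disjoint, so any $m$ estimates miss one of them. Hence, for some $j$, the event $\{\min_i|\hat\psi_i-\phi_j|\geq cT^{-1/4}\}$ has probability at least $1/(m+1)$ under $Y^0$, and at least $1/(2m+2)$ under $Y^j$. For the noise given by Lemma \ref{lem:complete}, its probability under $\phi_j$ is at least $c_0/(2m+2)-CR/T$. This completes the proof.
\end{proof}

\end{document}
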